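# Sharp spectral rates for kernel similarity learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In kernel similarity learning, an embedding is fitted by least squares to all pairwise distances among $m$ sampled objects. We determine when these $m^2$ measurements allow a rate faster than $m^{-1/2}$. View the residual of the best embedding as an integral operator, with singular values $s_1\ge s_2\ge\cdots$. For every spectrum, we show that the minimax excess risk among learners that output a pseudometric is of order
$$\frac1{\sqrt m}\sum_{j\ge1}\frac{s_j}{j},$$
provided this quantity exceeds a constant times $\log^4 m/m$. The constants depend on neither the input nor the output dimension. In particular, a rate near $1/m$ is possible even when the best risk is constant, while a residual of operator norm $\tau$ costs $\tau\log(1/\tau)/\sqrt m$. For norm-bounded learners, the logarithm persists when the kernel is linear and the target is a metric.

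## 1 Introduction

A similarity learner receives objects $x_1,\dots,x_m$ and a matrix of dissimilarities $\mathbf D_{ij}=d(x_i,x_j)$, and must predict the dissimilarities of new objects. Rabadi [16] treats this as regression: a norm-bounded kernel map $h$ is chosen so that $\|h(x_i)-h(x_j)\|$ is close to $\mathbf D_{ij}$ in mean square.

One application in [16] takes $\mathbf D$ to be one minus a behavioral confusion matrix. Such a matrix need not satisfy the triangle inequality, and even the best embedding may fit it poorly. The form of the misfit then matters. An error shared by all pairs containing a given object is seen only once per object. An error that varies irregularly from pair to pair may average out much faster.

The bound in [16] has a complexity term of order $1/m$ and a confidence term of order $m^{-1/2}$. The former comes from attaching an independent sign to every pair. That step is not justified, because pairs with a common object are dependent. It does, however, raise the question of when the whole rate can be improved to $1/m$.

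Earlier work does not answer this. Bounds of inverse square root order for metric learning appear in [2, 18, 19], and lower bounds in [6, 19]. The optimistic rates of Srebro, Sridharan and Tewari [17], applied to disjoint pairs, give excess risk $\tilde O(\sqrt{R^*/m}+1/m)$, where $R^*$ is the best risk. This is the strongest dimension-free guarantee we know for the problem. Clémençon, Lugosi and Vayatis [3] showed that using all pairs gives faster rates under a variance condition on the first Hoeffding projection of the excess loss. Nonparametric rates for pairwise data are studied in [4, 20].

Here we show that the rate is governed by the *Macaev norm* $\sum_j s_j/j$ of the residual. This norm is $O(\sqrt{R^*})$ and can be arbitrarily smaller. Our main result, Theorem 8, is a lower bound for every prescribed spectrum, and Theorem 5 matches it. Theorem 10 gives a second lower bound in which the target is a metric.

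The Macaev norm is familiar from the theory of triangular truncation [8]. It arises here because differentiating $|h(x)-h(x')|$ multiplies the residual by $\operatorname{sgn}(h(x)-h(x'))$. Our examples use Petermichl's dyadic shift [14] inside a hypercube construction like the one for scalar regression in [17]. Our upper bound uses Maurer's chain rule [9] and the dyadic argument of Menshov and Rademacher [10, 15].

### 1.1 Preliminaries

A *problem* consists of a set $\mathcal X$, a feature map $\phi$ into the unit ball of a separable Hilbert space $\mathbb H$, a distribution $P$, and a symmetric function $d:\mathcal X^2\to[0,2]$ vanishing on the diagonal. The learner knows $\mathcal X$ and $\phi$. It sees $m\ge4$ independent draws from $P$ and all their dissimilarities. The hypothesis class is
$$\mathcal H_k=\{x\mapsto W\phi(x)\;:\;W:\mathbb H\to\mathbb R^k,\ \|W\|_{\rm HS}\le1\}.$$
For $k=1$ this is the kernel class of [16] with unit radii. Write $d_h(x,x')=\|h(x)-h(x')\|$, and let $\mathcal F$ be the convex hull of $\{d_h:h\in\mathcal H_k\}$.

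For a function $f$ of two objects, $P^2f$ is its mean under $P\otimes P$, and $Uf$ is its average over the sample pairs $i\ne j$. The inner product and norm of $L^2(P\otimes P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. The risk is $R(f)=\|f-d\|_2^2$. The empirical risk $\hat R(f)=U(f-d)^2$ is the objective of [16] multiplied by $m/(m-1)$. We abbreviate $R(d_h)$ to $R(h)$.

**Definition 1.** The *residual* of $h$ is $\rho_h=d-d_h$. For a kernel $\rho$, let $s_j(\rho)$ be its singular values as an operator on $L^2(P)$, and let $\|\rho\|_{\rm op}=s_1(\rho)$. Its *Macaev norm* is
$$\mu(\rho)=\sum_j s_j(\rho)/j.$$
We use the same notation for matrices and for nonincreasing sequences $s\ge0$. We write $\rho\prec s$ if $\sum_{j\le r}s_j(\rho)\le\sum_{j\le r}s_j$ for all $r$.

The relation $\prec$ is preserved under sums. It implies $\mu(\rho)\le\mu(s)$, $\|\rho\|_{\rm op}\le s_1$ and $\|\rho\|_2^2\le\sum_j s_j^2$.

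The *minimax excess risk* of a family of problems is $\inf_{\hat f}\sup\,[\mathbb ER(\hat f)-\min_{\mathcal H_k}R]$. The infimum is over all learners that output a pseudometric on $\mathcal X$. This includes embeddings into any normed space, with no constraint on their norm. Constants $c,C$, and those in $\lesssim$ and $\asymp$, are absolute. We assume the usual measurability conditions.

For $T\subset\mathbb R^n$, let $\mathcal G(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$, with $g$ standard Gaussian. Besides the Sudakov–Fernique inequality and Gaussian concentration, we use four published results.

**(A) Chain rule** [9, Theorem 2]. Let $Y\subset\mathbb R^n$ be bounded, and let $\mathcal M$ be a class of $1$-Lipschitz maps $Y\to\mathbb R^n$. Suppose that $\mathcal G(\{f(y)-f(y'):f\in\mathcal M\})\le\lambda\|y-y'\|$ for all $y,y'\in Y$. Then, for any $y_0\in Y$,
$$\mathcal G(\mathcal M(Y))\lesssim\mathcal G(Y)+\lambda\operatorname{diam}Y+\mathcal G(\mathcal M(y_0)).$$
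The statement in [9] is for finite sets, and extends by taking suprema.

**(B) Rudelson's inequality** [12, 13]. Let $\Sigma$ be the second moment operator of a Hilbert space vector of norm at most $2$, and let $\hat\Sigma$ be its empirical version from $n\ge2$ independent copies. Then $\mathbb E\|\hat\Sigma\|\le2\|\Sigma\|+C\log n/n$.

**(C) Optimistic rates** [17, Theorem 1], in a weakened form. Suppose that predictors and labels lie in $[0,2]$, and that the worst-case Rademacher complexity on $n\ge2$ points is $O(n^{-1/2})$. Put $\eta=(\log^4n+\log(1/\delta))/n$. With probability at least $1-\delta$ over $n$ i.i.d. examples, the true and empirical squared errors of all predictors satisfy $L\le\hat L+C(\sqrt{\hat L\eta}+\eta)$.

**(D) The star estimator** [1], [7, Lemma 1]. Let $\hat h$ minimize $\hat R$ over $\mathcal H_k$. Let $\hat f_\star\in\mathcal F$ minimize $\hat R$ over all segments joining $d_{\hat h}$ to some $d_h$. Then $\hat R(h)-\hat R(\hat f_\star)\ge\frac1{18}U(\hat f_\star-d_h)^2$ for all $h\in\mathcal H_k$.

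## 2 Theoretical analysis

We first prove the upper bound and then construct the examples. The upper bound rests on a complexity estimate with one random multiplier per object.

**Lemma 2.** Let $A$ be an $n\times n$ matrix, and let $x_i,y_j$ lie in the unit ball of $\mathbb H$. Then
$$\Gamma(A):=\mathbb E\sup_{\|w\|\le1}\Big|\sum_{i,j}g_iA_{ij}\,|\langle w,x_i-y_j\rangle|\Big|\lesssim\sqrt n\,\mu(A).$$

*Proof.* Put $a=\sqrt n\,\|A\|_{\rm op}$. It suffices to prove
$$\Gamma(A)\lesssim a\log(2r)\qquad\text{whenever }\operatorname{rank}A\le r.\tag{1}$$
Indeed, let $r_0=1$ and $r_i=2^{2^i}$ for $i\ge1$. Split the singular value decomposition into the blocks $r_i\le j<r_{i+1}$. Since $\Gamma$ is subadditive, (1) gives $\Gamma(A)\lesssim\sqrt n\sum_i2^is_{r_i}(A)\lesssim\sqrt n\,\mu(A)$.

Write $u_i=\langle w,x_i\rangle$ and $v_j=\langle w,y_j\rangle$. The process is symmetric and vanishes at $w=0$, so we may drop the outer absolute value at the cost of a factor $2$. On $[-2,2]$, the function $|t|$ agrees with
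$$\Lambda(t)=\operatorname{dist}(t,2\pi\mathbb Z)=\frac\pi2+\sum_{\nu\ge1}c_\nu\cos\nu t,\qquad|c_\nu|\lesssim\nu^{-2}.$$
Let $\Omega=r^3$. Split $\Lambda$ into its Fejér mean of order $\Omega$ and the remainder
$$\chi(t)=\sum_\nu e_\nu\cos\nu t,\qquad e_\nu=\min(1,\nu/\Omega)\,c_\nu.$$
Note that $\sum_\nu|e_\nu|\le\eta:=(\sum_\nu|e_\nu|^{2/3})^{3/2}\lesssim\Omega^{-1/2}$.

*Step 1: the Fejér mean.* Let $\psi(t)$ be $\cos\nu t$ or $\sin\nu t$. Apply (A) to $Y=\{A\psi(v):\|w\|\le1\}$ and the maps $y\mapsto(\psi(u_i)y_i)_i$. These maps are $1$-Lipschitz, and $Y$ lies in the ball of radius $a$. Sudakov–Fernique gives
$$\mathcal G(Y)\le\nu\|A\|_{\rm op}\,\mathbb E\Big\|\sum_jg_jy_j\Big\|\le\nu a,\qquad\mathbb E\sup_w\sum_ig_iz_i\psi(u_i)\le\nu\|z\|$$
for every fixed $z$. Hence $\mathbb E\sup_w\sum_{i,j}g_iA_{ij}\psi(u_i)\psi(v_j)\lesssim\nu a$. By the addition formula for the cosine, the Fejér mean contributes at most $Ca\sum_{\nu\le\Omega}\nu|c_\nu|\lesssim a\log(2r)$.

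*Step 2: Lipschitz constants of the remainder.* Let $\Phi_i^w(t)=\sum_jA_{ij}\chi(t-v_j)$. We construct a family of at most $e^{Cr^3}$ vectors $L\in\mathbb R^n$, each of norm $O(a\log(2r))$. For every $w$, some member of the family will satisfy $\operatorname{Lip}\Phi_i^w\le6L_i$ for all $i$.

Sort the columns of $A$ by $v_j$, and let $\zeta_l$ be the sum of the first $l$ columns. For almost every $t$, the sequence $\Lambda'(t-v_j)$ changes sign at most once. The derivative of $(\sum_jA_{ij}\Lambda(t-v_j))_i$ therefore has the form $\pm(2\zeta_l-\zeta_n)$. Fejér averaging does not increase Lipschitz constants, so $\operatorname{Lip}\Phi_i^w\le6\max_l|\zeta_{l,i}|$.

Let $Q\in[r,2r)$ be a power of two, and put $l_q=\lceil qn/Q\rceil$ for $0\le q\le Q$. A sum of $l$ columns has norm at most $a\sqrt{l/n}$. Thus every $\zeta_l$ is within $a/\sqrt r$ of some $\zeta_{l_q}$.

The points $l_q$ define $1+\log_2Q$ nested dyadic partitions of the columns. Each $\zeta_{l_q}$ is a sum of at most one block sum from each partition. Within a partition, the squared norms of the block sums total at most $a^2$. Therefore
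$$\big\|(\max_q|\zeta_{l_q,i}|)_i\big\|\le a(1+\log_2Q).$$

Let $V$ be the column space of $A$, and let $\pi_i$ be the length of the projection of the $i$th basis vector onto $V$. Then $\|\pi\|\le\sqrt r$, and $|z_i|\le\pi_i\|z\|$ for $z\in V$. Fix an $(a/\sqrt r)$-net of the radius-$a$ ball of $V$, of size at most $(3\sqrt r)^r$. Round each $\zeta_{l_q}$ to a net point $z_q$, and set
$$L_i=\max_q|z_{q,i}|+2\pi_ia/\sqrt r.$$
Then $L_i\ge\max_l|\zeta_{l,i}|$ and $\|L\|\le a(4+\log_2Q)$. There are at most $(3\sqrt r)^{r(Q+1)}\le e^{Cr^3}$ such vectors.

*Step 3: the remainder.* Put $b_\nu=(A\cos\nu v,A\sin\nu v)\in V\times V$, so that $\|b_\nu\|\le a$. If $w,w'$ have the same $L$, then Cauchy–Schwarz gives
$$\sum_i\big(\Phi_i^w(u_i)-\Phi_i^{w'}(u_i')\big)^2\le72\sum_iL_i^2(u_i-u_i')^2+2\eta^{2/3}\sum_\nu|e_\nu|^{4/3}\|b_\nu-b_\nu'\|^2.$$
By Sudakov–Fernique, the vectors $(\Phi_i^w(u_i))_i$ with a given $L$ have Gaussian width at most
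$$C\|L\|+C\eta^{1/3}\sum_\nu|e_\nu|^{2/3}a\sqrt r\lesssim a\log(2r)+\eta a\sqrt r.$$
Each of these vectors has norm at most $\eta a$. By Gaussian concentration, taking the union over $L$ adds at most $C\eta ar^{3/2}$. Since $\eta\lesssim r^{-3/2}$, this proves (1). ∎

**Lemma 3.** For every symmetric $\rho$ with $|\rho|\le2$,
$$\mathbb E\sup_{f\in\mathcal F}|(U-P^2)(\rho f)|\lesssim\frac{\mu(\rho)}{\sqrt m}+\frac{\log^{3/2}m}{m}.$$

*Proof.* For $g$ standard Gaussian in $\mathbb R^k$,
$$\|Wz\|=\sqrt{\pi/2}\;\mathbb E|\langle W^*g,z\rangle|,\qquad\mathbb E\|W^*g\|\le1.\tag{2}$$
It therefore suffices to treat $f=d_h$ with $h\in\mathcal H_1$.

Let $n=\lfloor m/2\rfloor$. The statistic $U$ is an average of bipartite means over pairs of disjoint $n$-subsets. By Jensen's inequality, we may replace it by $P_n\otimes P_n'$, formed from independent samples $(x_i)$ and $(y_j)$. Write
$$P_n\otimes P_n'-P^2=(P_n-P)\otimes P_n'+P\otimes(P_n'-P).$$
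The second term is the expectation of $P_n\otimes(P_n'-P)$ over $(x_i)$. By symmetry, its expected supremum is at most that of the first term. For the first term, symmetrize conditionally on $(y_j)$. Lemma 2 gives the bound
$$C\,\mathbb E\Gamma(A)/n\lesssim\mathbb E\mu(A)/\sqrt n,\qquad A_{ij}=\rho(x_i,y_j)/n.$$

It remains to compare the two spectra. In (B), project away the top $j-1$ eigenvectors of $\Sigma$. The min–max principle gives $\mathbb E\lambda_j(\hat\Sigma)\le2\lambda_j(\Sigma)+C\log n/n$.

Apply this first to the vectors $\rho(\cdot,y_j)\in L^2(P)$. Then apply it, conditionally on $(y_j)$, to the vectors $n^{-1/2}(\rho(x_i,y_j))_j\in\mathbb R^n$. The empirical operator in the first application has the same nonzero spectrum as the population operator in the second. The empirical operator in the second is $A^\top A$. Hence
$$\mathbb Es_j(A)^2\le4s_j(\rho)^2+C\log n/n.$$
Taking square roots and summing with weights $1/j$ gives $\mathbb E\mu(A)\le2\mu(\rho)+C\log^{3/2}n/\sqrt n$. ∎

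**Lemma 4.** For fixed $h\in\mathcal H_k$ and $0<\epsilon\le1$,
$$\mathbb E\sup_{f\in\mathcal F}\big[\|f-d_h\|_2^2-(1+\epsilon)U(f-d_h)^2\big]\lesssim\frac{\log^4m}{\epsilon m}.$$

*Proof.* Following Hoeffding [5], write $U$ as an average of means over $n=\lfloor m/2\rfloor$ disjoint pairs. Jensen's inequality reduces the claim to i.i.d. pairs. By (2) and the contraction principle, $\mathcal F$ has worst-case Rademacher complexity $O(n^{-1/2})$. Apply (C) with labels $d_h$, use $C\sqrt{\hat L\eta}\le\epsilon\hat L+C^2\eta/\epsilon$, and integrate over $\delta$. ∎

**Theorem 5.** For every problem and every $h\in\mathcal H_k$,
$$\mathbb ER(\hat f_\star)\le R(h)+C\Big(\frac{\mu(\rho_h)}{\sqrt m}+\frac{\log^4m}{m}\Big).$$
Suppose also that, for some $\kappa\ge1$,
$$\|d_{h'}-d_h\|_2^2\le\kappa\,(R(h')-R(h))\qquad\text{for all }h'\in\mathcal H_k.\tag{3}$$
Then the empirical minimizer $\hat h$ satisfies the same bound, with the last term multiplied by $\kappa$.

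*Proof.* For $f\in\mathcal F$ and $\Delta=f-d_h$, we have
$$R(f)-R(h)=\hat R(f)-\hat R(h)+\|\Delta\|_2^2-U\Delta^2+2(U-P^2)(\rho_h\Delta).$$
Lemma 3 controls the last term. For $f=\hat f_\star$, (D) bounds the other terms by $\|\Delta\|_2^2-\frac{19}{18}U\Delta^2$, and Lemma 4 applies.

For $f=d_{\hat h}$, those terms are at most $\epsilon\|\Delta\|_2^2$ plus the supremum in Lemma 4, which is nonnegative. Take $\epsilon=1/(2\kappa)$, and use (3) to absorb $\epsilon\|\Delta\|_2^2$ into the left side. ∎

As an example, take two equally likely groups of $n\ge m$ objects, with features $\pm1/2$. Let $d=0$ within groups. Across groups, let $d$ be $1$ plus half the entry of a Hadamard matrix. The best risk is about $1/8$, so the optimistic rate is $\tilde O(m^{-1/2})$. But the optimal residual has Macaev norm $O(\log n/\sqrt n)$, so Theorem 5 gives excess risk $O(\log^4m/m)$.

For the lower bounds, we need a matrix with a prescribed spectrum whose signed row sums are large.

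**Lemma 6.** Let $\alpha_0\ge\dots\ge\alpha_{J-1}\ge0$, and put $B=\sum_l\alpha_l$ and $n=2^{J+1}$. Give $\{0,\dots,n-1\}$ the uniform measure. Let $\Pi_l(p,q)=2^l$ if $p,q$ lie in the same dyadic block of length $n/2^l$, and let it be zero otherwise. There is a kernel $H$ with the following properties.

1. Apart from zeros, its singular values are the $\alpha_l$, with multiplicities $2^l$.
2. $|H|\le H^+:=\sum_l\alpha_l\Pi_l$. In particular, $|H|\le n\alpha_0/2$, and the row and column means of $|H|$ are at most $B$.
3. The function $\beta(p)=\frac1n\big(\sum_{q<p}H(p,q)-\sum_{q\ge p}H(p,q)\big)$ satisfies $|\beta|\le B$ and has mean $B/4$.

*Proof.* For a dyadic block $I$, let $h_I$ and $k_I$ be supported on $I$, with values $(1,1,-1,-1)$ and $(-1,1,1,-1)$ on its quarters. Define the weighted dyadic shift
$$H(p,q)=\sum_{l<J}\alpha_l2^l\sum_{|I|=n/2^l}k_I(p)h_I(q).$$
The Haar functions $h_I$ are orthogonal. So are the $k_I$, since $k_I$ is a difference of the Haar functions of the two children of $I$. Both have squared norm $2^{-l}$. This gives property 1, and property 2 is immediate.

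If $p$ has offset $i$ in $I$, then $I$ contributes $\alpha_lk_I(p)\cdot2\min(i,|I|-i)/|I|$ to $\beta(p)$. Pair each point in an outer quarter with its translate in the adjacent inner quarter. Each of the $|I|/2$ pairs contributes $\alpha_l/2$. The mean contribution is therefore $\alpha_l/4$. ∎

The next lemma certifies that a line metric is the best approximation among all pseudometrics.

**Lemma 7.** Let $Z$ be a finite space with positive probabilities $P(z)$. Let $u:Z\to\mathbb R$ have a unique minimum at $z_0$ and a unique maximum at $z_1$. Let $r$ be a symmetric kernel that vanishes when $u(z)=u(z')$ and is nonpositive except possibly on $\{z_0,z_1\}$. Suppose that
$$\mathbb E_{z'}\,r(z,z')\operatorname{sgn}(u(z)-u(z'))=0\qquad\text{for all }z.\tag{4}$$
Then $\langle r,f-d_u\rangle\le0$ for every pseudometric $f$.

*Proof.* For each pair with $u(z)<u(z')$, other than $(z_0,z_1)$, send flow $-r(z,z')P(z)P(z')$ from $z$ to $z'$. Equation (4) at $z_0$ shows that $r(z_0,z_1)\ge0$. Send flow $r(z_0,z_1)P(z_0)P(z_1)$ from $z_1$ to $z_0$.

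By (4) this is a circulation, so it decomposes into cycles. Each cycle is an increasing path from $z_0$ to $z_1$, followed by the return arc. Thus $\langle r,f\rangle$ is a nonnegative combination of terms of the form $f(z_0,z_1)$ minus the $f$-length of such a path. These terms are nonpositive, and they vanish for $f=d_u$. ∎

**Theorem 8.** There are constants $c,C_1>0$ such that the following holds for every $k\ge1$. Let $s$ be nonincreasing and nonnegative, with $\sum_j s_j^2\le4$ and $\mu(s)\ge C_1\log^4m/\sqrt m$. For every learner $\hat f$ that outputs a pseudometric, there is a finite problem with a risk minimizer $h^*\in\mathcal H_k$ such that $\rho_{h^*}\prec s$ and
$$\mathbb ER(\hat f)-R(h^*)\ge c\,\frac{\mu(s)}{\sqrt m}.$$
Moreover, $h^*$ satisfies (3) with $\kappa=1$.

The spectrum of every residual satisfies $\sum_j s_j^2\le4$.

*Proof.* Halving $s$, we may assume that $\sum_j s_j^2\le1$. We choose a small constant $c_0$ first, and then a large $C_1$.

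*Step 1: parameters.* Let $J\ge1$ be the largest integer with $4^{J-1}s_1\le1$. Apply Lemma 6 with $\alpha_l=c_0s_{2^l}$.

We have $\mu(s)\asymp\sum_{l\ge0}s_{2^l}$. By monotonicity, the terms with $l<4J$ total at most $4B/c_0$. Since $s_j\le j^{-1/2}$, the remaining terms total $O(4^{-J})=O(s_1)$. Thus
$$B\asymp c_0\mu(s),\qquad B\le c_0Js_1,\qquad n^2s_1\le16.$$
In particular, $nB\le1$. Also $m^{-1/2}\le\mu(s)\lesssim2^{-J}$, so $J\lesssim\log m$.

Choose a multiple $N$ of $n$ and a rational $b>0$ with
$$\frac{\sqrt m}{B}\le N\le\frac{2\sqrt m}{B},\qquad\frac1{2B\sqrt m}\le b^2\le\frac1{B\sqrt m},$$
and put $\epsilon=bB/4$. The hypothesis on $\mu(s)$ gives $b\le1/(2J^2)$. Furthermore,
$$N\epsilon^2\le\tfrac18,\qquad mb^2/N\le1,\qquad2\epsilon<\tfrac1{2n+1}.\tag{5}$$

*Step 2: features.* We use a space $Z$ of *types*, each with a position $t\in[0,1]$.

- Two endpoints $z_0,z_1$ have positions $0,1$ and mass $1/4$ each.
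- The *anchors* $q=0,\dots,n-1$ have positions $\frac{2q+2}{2n+1}$ and mass $\frac1{4n}$ each.
- The *items* $(a,\iota)\in\{1,\dots,N\}\times\{\pm1\}$ have positions $\frac{2p_a+1}{2n+1}$ and mass $\frac1{8N}$ each, where $p_a=a\bmod n$.

An item lies to the right of anchor $q$ exactly when $q<p_a$. Let $e_0,\dots,e_N$ be orthonormal. Set $\phi=\sqrt2(t-\frac12)e_0$, adding $\iota e_a/\sqrt2$ for items. Then $\|\phi\|\le1$.

For $\theta\in\{\pm1\}^N$, let $\delta(a,\iota)=\iota\theta_ab\beta(p_a)/4$, and let $\delta=0$ on the other types. Put $u=t+\delta$. Then $|\delta|\le\epsilon$, and $h^*=u-\frac12$ belongs to $\mathcal H_1\subset\mathcal H_k$, since its weight vector has squared norm at most $\frac12+2N\epsilon^2$. By (5), $u$ preserves the order of distinct positions. Hence
$$\Delta:=d_u-d_t=\operatorname{sgn}(u-u')\,(\delta-\delta'),$$
where primes denote values at the second argument.

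*Step 3: dissimilarities.* For a function $\xi$ on items and a matrix $K$, let $[\xi K]$ be the symmetric kernel equal to $\xi\cdot K(p_a,q)$ on item–anchor pairs and zero elsewhere. For a kernel $G$, put $\partial G(z)=\mathbb E_{z'}G(z,z')\operatorname{sgn}(t-t')$. Let
$$G_1=b[H^+]+2\epsilon\mathbf 1_{t\ne t'},\qquad F=\partial G_1,$$
so that $|F|\le3\epsilon$.

We balance $G_1$ with a symmetric kernel $G_2$, supported on pairs of distinct types that contain an endpoint. For $z\notin\{z_0,z_1\}$, set
$$G_2(z,z_0)=4\max(-F(z),0),\qquad G_2(z,z_1)=4\max(F(z),0).$$
Then $G=G_1+G_2$ satisfies $\partial G=0$ away from the endpoints. Choose $G_2(z_0,z_1)$ so that $\partial G(z_0)=0$. By antisymmetry $\partial G$ has mean zero, so it now vanishes everywhere. Note that $|G_2|\lesssim\epsilon$ and that $G$ does not depend on $\theta$.

Let $\mathcal X$ consist of $M$ equally likely copies of each type, all with the features of that type. Here $M$ is large and $M(1+b)/2$ is an integer. Give the copies of item $(a,\iota)$ signs $\xi\in\{\pm1\}$ with average exactly $\iota\theta_ab$. Define
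$$d=d_t+[\xi H]-G.$$
This vanishes when $t=t'$. Otherwise $d_t\ge1/(2n+1)$, while $|[\xi H]-G|\lesssim c_0ns_1\lesssim c_0/n$. Thus $0\le d\le2$.

*Step 4: $h^*$ is optimal.* Averaging the residual over copies gives
$$r=[\iota\theta bH]-G-\Delta.$$
If $t=t'$, then $r=-|\delta-\delta'|$. If $t\ne t'$ and the pair is not $\{z_0,z_1\}$, then $r\le0$, because $|H|\le H^+$, $|\Delta|\le2\epsilon$ and $G_2\ge0$.

We check (4) term by term. The first term of $r$ contributes $\iota\theta_ab\beta(p_a)/4=\delta(z)$ at an item. At an anchor it contributes zero, by cancellation over $\iota$, and it vanishes at the endpoints. The kernel $G$ contributes $\partial G=0$. Finally, $-\Delta$ contributes $-\delta(z)$, since $\delta$ has mean zero.

Lemma 7 now shows that every pseudometric $f$ on $Z$ satisfies
$$R(f)-R(h^*)=\|f-d_u\|_2^2-2\langle r,f-d_u\rangle\ge\|f-d_u\|_2^2.\tag{6}$$
Every $d_h$ is such a pseudometric. This proves optimality and (3).

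*Step 5: the spectrum.* The residual is $[\xi H]-G-\Delta$. The singular values of $[\xi H]$ are those of $H/4$, each repeated twice, and $s_j(H)\le c_0s_{\lceil j/2\rceil}$. Hence $[\xi H]\prec Cc_0s$. Each $\Pi_l$ is a projection of rank $2^l$, so $\alpha_l[\Pi_l]\prec c_0s$. Since $bJ\le1$, it follows that $b[H^+]\prec c_0s$.

We bound the remaining terms in trace norm. The kernel $\mathbf 1_{t\ne t'}=1-\mathbf 1_{t=t'}$ has trace norm at most $2$. The kernel $G_2$ has rank at most $4$, and hence trace norm $O(\epsilon)$.

The function $u$ takes at most $3n+2$ values. Splitting these dyadically writes $\operatorname{sgn}(u-u')$ as a sum of $O(J)$ kernels of the form
$$\sum_I(\mathbf 1_{I^+}\otimes\mathbf 1_{I^-}-\mathbf 1_{I^-}\otimes\mathbf 1_{I^+}),$$
with disjoint sets $I^\pm$. Each has trace norm at most $1$. So $\Delta$ has trace norm $O(\epsilon J)$.

Since $\epsilon J\le c_0bJ^2s_1\le c_0s_1$, we conclude that $\rho_{h^*}\prec Cc_0s$. For small $c_0$, this gives $\rho_{h^*}\prec s$.

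*Step 6: information.* Draw $\theta$ uniformly, and then draw $\xi$ uniformly subject to its averages. We may assume $\hat f\le2$, since truncation preserves the triangle inequality and does not increase the risk.

The expected risk is then the mean of a bounded function of the $m$ training objects, two test objects, and their signs. As $M\to\infty$, their law is within $o(1)$ in total variation of the law in which the signs are conditionally independent, with means $\iota\theta_ab$. This error does not depend on the learner, so it suffices to work under the latter law. The value $R(h^*)$ is the same under both.

Under that law, the copy indices of the test objects are independent of everything else. Averaging $\hat f$ over copies and setting its diagonal to zero therefore does not increase the risk. The result is a pseudometric $f$ on $Z$, to which (6) applies.

We finish with Assouad's argument [11]. The dissimilarities depend on $\theta$ only through the signs. So two values of $\theta$ that differ only in $\theta_a$ give sample laws with Kullback–Leibler divergence
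$$\frac m{4N}\,b\log\frac{1+b}{1-b}\le\frac{mb^2}N\le1.$$
By Pinsker's inequality, any guess of $\theta_a$ is wrong with probability at least $1/8$.

Guess the sign for which $d_u(z_0,(a,+))$ is nearer to $f(z_0,(a,+))$. A wrong guess forces an error of at least $b|\beta(p_a)|/4$ on a pair of mass $1/(32N)$. Since $\beta^2$ has mean at least $B^2/16$, (6) gives expected excess risk at least
$$\frac1{8\cdot32N}\sum_a\frac{b^2\beta(p_a)^2}{16}\gtrsim b^2B^2\gtrsim\frac{\mu(s)}{\sqrt m}.$$
Some choice of $(\theta,\xi)$ attains at least the average. ∎

**Corollary 9.** Under the hypotheses of Theorem 8, the problems having a risk minimizer with $\rho_{h^*}\prec s$ have minimax excess risk $\Theta(\mu(s)/\sqrt m)$.

Next let $0<\tau^2\le R_0\le4$. The problems having a risk minimizer with $R(h^*)\le R_0$ and $\|\rho_{h^*}\|_{\rm op}\le\tau$ have minimax excess risk
$$\Theta\Big(\frac{\tau\log(eR_0/\tau^2)}{\sqrt m}\Big),$$
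provided the quantity in parentheses is at least $C\log^4m/m$.

*Proof.* The first claim combines Theorems 5 and 8. For the second, put $K=\lfloor R_0/\tau^2\rfloor$. Cauchy–Schwarz gives
$$\mu(\rho_{h^*})\le\tau\sum_{j\le K}\frac1j+\sqrt{R_0/K}\lesssim\tau\log(eK).$$
For the lower bound, take $s_j=\tau$ for $j\le K$ and $s_j=0$ afterwards. ∎

These lower bounds also limit guarantees of the form $R\le\hat R+\varepsilon$, such as those in [16]. Indeed, $\mathbb E\hat R(\hat h)\le R(h^*)$, so the expected generalization gap of $\hat h$ is at least its expected excess risk.

The dissimilarity in Theorem 8 need not be a metric. We now show that the triangle inequality does not remove the logarithm for learners with output in $\mathcal F$. These include $\hat f_\star$ and every learner that returns a member of $\mathcal H_k$.

**Theorem 10.** There are constants $c,C,\tau_0>0$ such that the following holds. Let $k\ge2$, $0<\tau\le\tau_0$ and $\sqrt m\ge C\tau^{-1}\log(1/\tau)$. For every learner with output in $\mathcal F$, there is a problem with $\phi(x)=x$ in which $d$ is a metric, every risk minimizer satisfies $\|\rho_{h^*}\|_{\rm op}\le\tau$, and
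$$\mathbb ER(\hat f)-R(h^*)\ge c\,\frac{\tau\log(1/\tau)}{\sqrt m}.$$

*Proof.* Let $n=2^{J+1}$ be the largest power of two with $n^4\tau\le1$. Choose $\tau_0$ so that $J\ge100$. Apply Lemma 6 with all $\alpha_l=\alpha=c_0\tau$, so that $B=\alpha J$. Let $N\in[10^4m,\,2\cdot10^4m]$ be a multiple of $n$.

Use anchors and items at the same positions as before, now with masses $1/(2n)$ and $1/(4N)$. There are no endpoints or copies. Put $\gamma(t)=(t,t^2/20)$. In $\mathbb R^2\times\mathbb R^N$, an anchor is the vector $(\gamma(t)/2,0)$ and an item is $(\gamma(t)/2,\iota e_a/2)$.

Let $h_0=\gamma(t)/4$, a linear map of squared Hilbert–Schmidt norm $1/2$. For $\theta\in\{\pm1\}^N$, define
$$d=d_{h_0}+[\iota\theta H]+G,$$
where $G=\alpha n$ on pairs of distinct items at the same position, and $G=0$ elsewhere.

*The target is a metric.* For three distinct positions, consecutive chords of $\gamma$ have length $\gtrsim1/n$, and their directions differ by an angle $\gtrsim1/n$. All triangle inequalities for $d_{h_0}$ therefore hold with slack $\gtrsim n^{-3}$. The perturbations are at most $\alpha n\le c_0n^{-3}$, so the inequalities survive.

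For distinct items $x,x'$ at one position and an object $z$ elsewhere,
$$|d(x,z)-d(x',z)|\le\alpha n=d(x,x')\le d(x,z)+d(x',z).$$
Triangles within one position are equilateral.

*The risk.* For $f\in\mathcal F$, put $f_a=f((a,+),(a,-))$ and
$$c_a(f)=\frac1n\sum_qH(p_a,q)\big[f((a,+),q)-f((a,-),q)\big].$$
The triangle inequality gives $|c_a(f)|\le Bf_a$.

If $f=d_h$ with $h(x)=Wx$, then $f_a=\|We_a\|$. So $\sum_af_a^2\le1$, and items with indices $a,a'$ at the same position are at distance at most $(f_a+f_{a'})/2$. Both facts extend to $\mathcal F$ by convexity. They give $0\le\langle G,f\rangle\le\alpha/(4\sqrt N)$. Since $\langle\rho_{h_0},d_{h_0}\rangle=0$,
$$R(f)-R(h_0)=\|f-d_{h_0}\|_2^2-\frac1{2N}\sum_a\theta_ac_a(f)-2\langle G,f\rangle.\tag{7}$$

*The learner.* Draw $\theta$ uniformly. The sample involves at most $m$ indices $a$, and the other signs are conditionally independent of $\hat f$. By (7) and Cauchy–Schwarz,
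$$\mathbb E[R(\hat f)-R(h_0)]\ge-\frac{B\sqrt m}{2N}-\frac{\alpha}{2\sqrt N}\ge-\frac B{100\sqrt N}.$$

*A better hypothesis.* Put $\epsilon=1/(4\sqrt N)$. Obtain $h_1$ from $h_0$ by adding $(\iota\theta_a\epsilon,0)$ at each item. This map has squared Hilbert–Schmidt norm $3/4$.

Along these displacements, the segment from an item to an anchor has slope at most $1/5$ in absolute value. The derivative of its length with respect to the item's first coordinate is therefore within $1/50$ of $\operatorname{sgn}(t-t')$. Hence $\theta_ac_a(d_{h_1})\ge2\epsilon(\beta(p_a)-B/50)$. By (7) and the hypothesis on $m$,
$$R(h_1)-R(h_0)\le\frac1{4N}-\frac B{20\sqrt N}\le-\frac B{25\sqrt N}.$$
For some $\theta$, the expected excess risk is thus at least $3B/(100\sqrt N)$, which has the claimed order.

*The optimal residual.* By (7), every minimizer satisfies $\|d_{h^*}-d_{h_0}\|_2^2\le B/\sqrt N\le\tau^2/4$. Both $[\iota\theta H]$ and $G$ have operator norm at most $\alpha/2$. Therefore $\|\rho_{h^*}\|_{\rm op}\le\alpha+\tau/2\le\tau$. ∎

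The logarithm comes from the choice in [16] to fit unsquared distances. Suppose that we predict $d$ by $d_h^2$ instead. The function $t^2$ on $[-2,2]$ has a smooth even periodic extension, whose Fourier coefficients satisfy $\sum_\nu\nu|c_\nu|<\infty$. Step 1 of Lemma 2 then suffices and gives the bound $C\sqrt n\,\|A\|_{\rm op}$. Each $d_h^2$ is a convex combination of squared one-dimensional distances, which replaces (2). For that model, Theorem 5 therefore holds with $\|d-d_h^2\|_{\rm op}$ in place of the Macaev norm.

## 3 Conclusion

We determined how far the rate of kernel similarity learning can be improved by observing all pairs. The minimax excess risk is the Macaev norm of the optimal residual divided by $\sqrt m$, up to absolute constants, down to the level $\log^4m/m$. Up to logarithmic factors, the order $1/m$ suggested by [16] is thus attainable over a spectral class exactly when that norm is $O(m^{-1/2})$.

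We have not determined the exact rate below that level. Our examples have dimension growing with $m$, and the lower bounds do not cover predictors that violate the triangle inequality.

## References

[1] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

[2] Q. Cao, Z.-C. Guo and Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning* 102, 2016.

[3] S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics* 36, 2008.

[4] B. S. Graham, F. Niu and J. L. Powell. Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

[6] L. Jain, B. Mason and R. Nowak. Learning low-dimensional metrics. arXiv:1709.06171.

[7] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015. arXiv:1502.06134.

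[8] V. I. Macaev. A class of completely continuous operators. *Soviet Mathematics Doklady* 2, 1961.

[9] A. Maurer. A chain rule for the expected suprema of Gaussian processes. *ALT*, 2014. arXiv:1411.2635.

[10] D. Menchoff. Sur les séries de fonctions orthogonales. *Fundamenta Mathematicae* 4, 1923.

[11] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296, 1983.

[12] M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis* 164, 1999.

[13] R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability* 15, 2010.

[14] S. Petermichl. Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol. *C. R. Acad. Sci. Paris* 330, 2000.

[15] H. Rademacher. Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Mathematische Annalen* 87, 1922.

[16] M. Rabadi. Generalization bound for kernel similarity learning. arXiv preprint, 2016.

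[17] N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

[18] G. Tatli, Y. Chen, B. Mason, R. Nowak and R. Korlakai Vinayak. Metric learning in an RKHS. arXiv:2508.04476.

[19] N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. arXiv:1505.02729.

[20] J. Zhou, S. Huang, H. Feng, P. Wang and D.-X. Zhou. Fine-grained analysis of non-parametric estimation for pairwise learning. arXiv:2305.19640.
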